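\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathrm{Z}}
\newcommand{\rb}{\mathrm{r}}
\newcommand{\ra}{\mathrm{r}_{w}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\AR}{\forall\mathbb{R}}
\DeclareMathOperator{\Range}{Range}
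\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\tr}{tr}

\title{A sharp complexity threshold for the Gaussian rank of a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian rank of a graph is the least $n$ such that the maximum likelihood estimator in its graphical Gaussian model exists for every $n$ observations in general position. Ben-David posed the problem of determining this number and placed it between two bounds computable in polynomial time. We settle the complexity of the problem for every fixed number of observations. Whether the Gaussian rank is at most $n$ can be decided in polynomial time if $n\le 4$, and is complete for the universal theory of the reals for each fixed $n\ge 5$. Moreover, unless $\mathrm{P}=\ER$, which would imply $\mathrm{P}=\mathrm{NP}$, the Gaussian rank cannot be approximated in polynomial time within any factor below $6/5$, even if an additive constant is allowed.
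\end{abstract}

\section{Introduction}\label{sec:intro}

How many observations are needed before the maximum likelihood estimator (MLE) of the covariance matrix in a graphical Gaussian model is certain to exist? The question goes back to Dempster \cite{D72} and was promoted by Lauritzen. Ben-David \cite{BD} named it the D\&L problem and distinguished two versions. Call $n$ observations of a centered Gaussian vector \emph{generic} if all $n\times n$ principal submatrices of their sample covariance matrix are non-singular.

\medskip
\noindent\textbf{D\&L problem (I)} Given a graph $\G$, find the least $n$ for which the MLE based on $n$ observations exists almost surely.

\medskip
\noindent\textbf{D\&L problem (II)} Given a graph $\G$, find the least $n$ for which the MLE exists whenever the $n$ observations are generic.

\medskip
The answer to (II) is the \emph{Gaussian rank} $\rb(\G)$, which is the subject of this paper. It gives a guarantee under an explicit condition on the data, and the condition does not depend on the graph. The answer to (I), denoted by $\ra(\G)$, is now usually called the maximum likelihood threshold. Clearly $\ra(\G)\le\rb(\G)$. The results closest to ours are the following.

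\begin{itemize}
\item[(R1)] \cite{G84,Buhl93} Both numbers lie between the clique number and the treewidth plus one. In particular, both are known for decomposable graphs.
\item[(R2)] \cite{BD} Let $\kappa^*(\G)$ and $\delta^*(\G)$ be the largest connectivity and the largest minimum degree of a subgraph of $\G$. Both are computable in polynomial time, and
\begin{equation}\label{eq:BD}
\kappa^*(\G)+1\le \rb(\G)\le \delta^*(\G)+1 .
\end{equation}
By a theorem of Mader \cite{M72}, the two bounds differ by a factor of at most $4$.
\item[(R3)] \cite{Uh12,GS18,BDG} Rigidity theory gives upper and lower bounds on $\ra(\G)$, and determines it for several classes of graphs; see \cite{Be26} for a survey. These results do not determine $\rb(\G)$. For instance $\ra(K_{5,5})=4$ \cite{BS19}, whereas $\rb(K_{5,5})=6$ by \eqref{eq:BD}.
\item[(R4)] \cite{ELV} It is NP-hard to decide whether a given partial matrix has a positive semidefinite completion of prescribed small rank. There the numerical entries are part of the input. In the D\&L problems the input is only a graph.
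\end{itemize}

In view of (R2) one may hope that a finer measure of sparsity, somewhere between $\kappa^*$ and $\delta^*$, gives the Gaussian rank exactly. We show that an efficient test exists for up to four observations, and that from five observations on the problem is as hard as deciding the solvability of arbitrary systems of real polynomial equations. The latter problem defines the complexity class $\ER\supseteq\mathrm{NP}$, and $\AR$ is the class of complements of problems in $\ER$.

\begin{Theorem}\label{thm:main}
Fix a positive integer $n$. The problem of deciding whether a given graph $\G$ satisfies $\rb(\G)\le n$ is solvable in polynomial time if $n\le 4$, and is $\AR$-complete if $n\ge 5$.
\end{Theorem}

The hardness has a stronger form. Even if we are promised that one of the two bounds in \eqref{eq:BD} is exact, it is hard to tell which.

\begin{Theorem}\label{thm:gap}
Fix integers $t\ge 1$ and $n\ge 5t$. From a system of polynomial equations with integer coefficients one can construct in polynomial time a graph $\G$ with $\delta^*(\G)+1\le n+t$ such that
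\[
\rb(\G)=
\begin{cases}
\delta^*(\G)+1=n+t & \text{if the system has a real solution,}\\
\kappa^*(\G)+1=n & \text{otherwise.}
\end{cases}
\]
\end{Theorem}

\noindent The two theorems and their proofs have the following consequences.
\begin{enumerate}
\item[(a)] Unless $\mathrm P=\ER$, no bound computable in polynomial time is always within a factor $c<6/5$ of $\rb(\G)$, even up to an additive constant.
\item[(b)] The Gaussian rank is computable in polynomial time on graphs with $\delta^*\le4$, and is $\ER$-hard to compute on graphs with $\delta^*\le 5$.
\item[(c)] We have $\rb(\G)\ge5$ exactly when $\G$ contains a certain signed sum of $4$-connected graphs.
\item[(d)] For each $n\ge5$ there is a graph whose MLE exists for all $n$ generic observations with rational entries, but not for all $n$ generic observations.
\end{enumerate}
We make no claim about the complexity of $\ra(\G)$. Our algorithm for $n=4$ uses a fixed finite table, and we have not tried to make its constants practical.

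The paper is arranged as follows. Section \ref{sec:pre} fixes notation and states the outside results we use. Section \ref{sec:grank} describes $\rb(\G)$ through positive semidefinite matrices whose ranges contain no sparse vector. Such matrices on overlapping sets of vertices can be added, and their entries can cancel at the non-edges of $\G$. Both proofs study this cancellation. In Section \ref{sec:hard} we prove Theorem \ref{thm:gap} by showing that, for $n\ge5$, cancellation can express any polynomial equation. In Section \ref{sec:easy} we show that for $n=4$ only the signs of the entries matter, and we complete the proof of Theorem \ref{thm:main}. Section \ref{sec:app} derives (a)--(d). Two calculations are deferred to the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Graphs and matrices}
Graphs are finite and simple. We write $\G=(V,E)$ and $p=|V|$. The set consisting of a vertex $v$ and its neighbors is $N[v]$. A graph is $4$-connected if it has at least five vertices and stays connected after any three or fewer are deleted. Recall that $\delta^*(\G)\le d$ if and only if the vertices can be deleted one at a time so that each has at most $d$ remaining neighbors when it is deleted.

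Let $\Z_\G$ be the space of real symmetric $V\times V$ matrices $\Omega$ with $\Omega_{ij}=0$ whenever $i\ne j$ and $ij\notin E$. We identify symmetric matrices with quadratic and bilinear forms. A matrix is \emph{supported on} $C\subseteq V$ if it vanishes outside $C\times C$. Matrices indexed by subsets of $V$ are padded with zeros when they are added. The standard basis vectors are $e_i$.

We collect $n\le p$ observations as the columns of $X\in\R^{p\times n}$. They are generic if and only if every $n$ rows of $X$ are linearly independent. The MLE exists if and only if $XX^\top+\Z_\G^\perp$ contains a positive definite matrix \cite{D72,BD}.

\subsection{Two theorems on $4$-connected graphs}
An \emph{orthogonal representation} of a graph $H$ in $\R^d$ assigns a vector $g_i\in\R^d$ to each vertex so that distinct non-adjacent vertices receive orthogonal vectors. It is in \emph{general position} if every $d$ of the vectors are linearly independent. The next theorem is due to Lov\'asz, Saks and Schrijver \cite{L89,L00}. The approximation statement appears in this form in \cite[Sections 2 and 4]{GT}.

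\begin{Theorem}\label{thm:LSS}
A $4$-connected graph $H$ with vertex set $C$ has a general-position orthogonal representation in $\R^{|C|-4}$. Moreover, let $g$ be any orthogonal representation of $H$ in $\R^{|C|-4}$. Suppose $C$ can be ordered so that, for each vertex, the vectors of its earlier non-neighbors are linearly independent. Then $g$ is a limit of general-position orthogonal representations.
\end{Theorem}

For $m\in\{4,5\}$ let $F_m$ be the bipartite graph with vertices $x_i,y_i$ ($i$ modulo $m$) in which $y_i$ is adjacent to $x_{i-1},x_i,x_{i+1}$. Thus $F_4$ is the cube and $F_5$ is the M\"obius ladder with five rungs.

\begin{Theorem}[Oporowski, Oxley and Thomas \cite{OOT}]\label{thm:OOT}
There is a constant $N_0$ such that every $4$-connected graph with at least $N_0$ vertices contains a subdivision of $F_4$ or $F_5$.
\end{Theorem}

Indeed, they prove that for each $k$ every sufficiently large $4$-connected graph has as a minor the double wheel with $2k$ spokes, the circular ladder with $k$ rungs, the M\"obius ladder with $k$ rungs, or $K_{4,k}$. For $k=6$ the M\"obius ladder has an $F_5$ minor and the other three have an $F_4$ minor. A cubic minor yields a subdivision.

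\subsection{Semialgebraic sets and the class $\ER$}
We use two standard facts \cite{BCR}. First, a semialgebraic condition on the points of a semialgebraic set either holds on a dense open subset or fails on a non-empty open subset, where ``open'' is meant in the relative sense. Second, if for each point of a semialgebraic manifold there is a vector $z$ satisfying a given semialgebraic condition, then on some non-empty open subset $z$ can be chosen to vary smoothly and to have a constant set of zero coordinates.

For $\ER$ and $\AR$ we refer to \cite{SCM}. Deciding whether a system of integer polynomial equations has a real solution is $\ER$-complete. We use the following normal form, of a kind familiar from Mn\"ev's universality theorem \cite{Mn88}.

\begin{Lemma}\label{lem:normal}
A system of integer polynomial equations can be transformed in polynomial time into a system of equations of the forms $x+y=z$ and $xy=z$, so that the first has a real solution if and only if the second has a solution in positive reals.
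\end{Lemma}
\begin{proof}
Write each variable as a difference of two positive variables, and introduce a unit $e$ by $ee=e$. Evaluate the polynomials by additions and multiplications, keeping each intermediate value as a difference of two positive variables. Finally express $x-y=0$ by $xe=y$.
\end{proof}

\section{The Gaussian rank and spread matrices}\label{sec:grank}

\subsection{A dual description of the Gaussian rank}
A positive semidefinite matrix $\Omega$ is \emph{$n$-spread} if every non-zero vector in $\Range(\Omega)$ has more than $n$ non-zero entries. For a matrix with at least $n$ rows, this says that any $n$ coordinates are linearly independent functions on $\Null(\Omega)$. The next proposition rests on the usual duality, as in \cite[Section 4.2]{BD} and \cite[Lemma 3.9]{BDG}.

\begin{Proposition}\label{prop:dual}
Let $n\ge1$. Then $\rb(\G)>n$ if and only if $\Z_\G$ contains a non-zero $n$-spread matrix.
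\end{Proposition}
\begin{proof}
Let $n\le p$. By the separation theorem, the MLE fails to exist for $X$ if and only if $\tr(\Omega XX^\top)\le0$, that is $\Omega X=0$, for some non-zero positive semidefinite $\Omega\in\Z_\G$. If $X$ is generic, such an $\Omega$ is $n$-spread. Conversely, let $\Omega$ be $n$-spread. Each $n\times n$ minor of $X$ is a non-zero polynomial on $\Null(\Omega)^n$, so some generic $X$ satisfies $\Omega X=0$.

Thus the MLE fails for some $n$ generic observations exactly when $\Z_\G$ contains a non-zero $n$-spread matrix. It remains to note that an $(n+1)$-spread matrix is $n$-spread, and that no non-zero $p\times p$ matrix is $p$-spread.
\end{proof}

\subsection{Some basic properties of spread matrices}
The \emph{support graph} of $\Omega$ has as edges the pairs $i\ne j$ with $\Omega_{ij}\neq0$. Part (c) below is well known; see \cite{AHMR}.

\begin{Lemma}\label{lem:basic}
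\begin{enumerate}
\item[(a)] If $\Omega_1,\Omega_2\succeq0$, then $\Range(\Omega_1+\Omega_2)=\Range(\Omega_1)+\Range(\Omega_2)$. Hence, if the sum is $n$-spread, so are both terms.
\item[(b)] If $\Omega$ is $n$-spread, every vertex with a non-zero row has at least $n$ neighbors in the support graph. Hence, if $\delta^*(H)<n$, the only $n$-spread matrix in $\Z_H$ is zero.
\item[(c)] Let $\Omega\succeq0$ be supported on $C_1\cup C_2$ and vanish on $(C_1\setminus C_2)\times(C_2\setminus C_1)$. Then $\Omega=\Omega_1+\Omega_2$, where $\Omega_i\succeq0$ is supported on $C_i$.
\end{enumerate}
\end{Lemma}
\begin{proof}
For (a), the null space of the sum is the intersection of the null spaces. For (b), each column lies in the range. For (c), write $\Omega$ as the Gram matrix of vectors $g_i$, and let $L$ be the span of those with $i\in C_1\setminus C_2$. Take for $\Omega_1$ and $\Omega_2$ the Gram matrices of the projections of the $g_i$ onto $L$ and $L^\perp$.
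\end{proof}

For a set $A$ of vertices of a graph $H$, let $\partial A$ be the set of vertices of $A$ that have a neighbor outside $A$.

\begin{Lemma}\label{lem:support}
Suppose $x_az_b+x_bz_a=0$ whenever $a=b$ or $ab\in E(H)$, and let $A=\{a:z_a=0\}$. Then $x$ is supported on $A\setminus\partial A$.
\end{Lemma}
\begin{proof}
If $x_a\neq0$, the equation with $b=a$ gives $z_a=0$. The other equations then give $z_b=0$ for every neighbor $b$ of $a$.
\end{proof}

\section{The proof of Theorem \ref{thm:gap}}\label{sec:hard}

Let $\E$ be a system in the normal form of Lemma \ref{lem:normal}. We build $\G$ from overlapping cliques of size $n+t$ by deleting some edges. Every $n$-spread matrix in $\Z_\G$ will be a sum of matrices of rank at most $t$, one for each clique. The cancellations at the deleted edges will express $\E$ as a system of matrix equations.

\subsection{Scalar and matrix solutions}
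We first modify $\E$ so that matrix solutions give nothing new. The modified system $\E^+$ has constraints of the forms
\[
x>0,\qquad xy=z,\qquad 1+x_1+\dots+x_k=0\quad(k=1\text{ or }2).
\]
For each variable $x$ of $\E$ we include $x>0$. We keep the equations $xy=z$. We replace each equation $x+y=z$ by
\[
1+\mu=0,\qquad \mu z=w,\qquad x'w=x,\qquad y'w=y,\qquad 1+x'+y'=0,
\]
with new variables $\mu,w,x',y'$. Finally, for every two variables $x,y$ of $\E$ we add a new variable $c$ and the equations $xy=c$ and $yx=c$.

A \emph{solution of order $\rho\ge1$} of $\E^+$ is a solution in invertible real $\rho\times\rho$ matrices, where $x>0$ means that all eigenvalues of $x$ are real and positive.

\begin{Lemma}\label{lem:matrix}
A positive solution of $\E$ extends to a solution of $\E^+$ of order $1$. If $\E^+$ has a solution of any order, then $\E$ has a positive solution.
\end{Lemma}
\begin{proof}
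The first claim is clear. In a solution of $\E^+$ the five displayed equations give $x+y=(x'+y')w=-w=z$, so the original variables satisfy $\E$. They commute and have positive eigenvalues. Hence they have a common eigenvector, and the corresponding eigenvalues form a positive solution of $\E$.
\end{proof}

\subsection{Books and wires}
We next build a family of small sets, called \emph{blocks}, whose elements we call \emph{points}. Some pairs of points will be \emph{marked}. There are two kinds of blocks, pages and faces. One point $s$ is used throughout. All other points are new when they are introduced.

A \emph{book} has a point $b$ and two or three \emph{pages} $\{s,b,u,v,w\}$, each with its own points $u,v,w$. A page contains three edge-disjoint walks from $s$ to $b$, called its \emph{leads}:
\[
s\,u\,v\,b,\qquad s\,v\,w\,b,\qquad s\,w\,u\,b .
\]
We also allow \emph{closed} books, in which $b=s$, each page has the form $\{s,u,v\}$, and its only lead is $s\,u\,v\,s$. A \emph{port of type $(i,j)$} is a lead of page $i$ followed by a reversed lead of page $j$. It is a closed walk $s\,c_1c_2c_3c_4c_5\,s$ with $c_3=b$. Different ports always use different leads.

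We use the following books.
\begin{enumerate}
\item[(1)] For each constraint $x>0$, a closed book with two pages and one port of type $(1,2)$, labelled $x$.
\item[(2)] For each constraint $xy=z$, a book with three pages and ports of types $(1,2)$, $(2,3)$, $(1,3)$, labelled $x,y,z$.
\item[(3)] For each constraint $1+x_1+\dots+x_k=0$, a book with $k+1$ pages and ports of types $(i,k+1)$ labelled $x_i$. In this book the pair $sb$ is marked.
\item[(4)] For each port in (1)--(3), a \emph{copy book} with two pages and three ports of type $(1,2)$, all with the label of that port.
\end{enumerate}
We join each port in (1)--(3) by a \emph{wire} to a port of its copy book. We also join the copy books with a given label in a chain by wires. No port is used twice.

The wire between ports $s\,c_1\cdots c_5\,s$ and $s\,c'_1\cdots c'_5\,s$ is built as follows. Take new points $m_1,\dots,m_5$ and the ten quadrilaterals
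\begin{gather*}
(s,c_1,m_1,c_1'),\qquad (s,c_5,m_5,c_5'),\\
(c_i,c_{i+1},m_{i+1},m_i),\qquad (c'_i,c'_{i+1},m_{i+1},m_i)\qquad(1\le i\le4).
\end{gather*}
They form a disc bounded by the two ports, if the different visits of the boundary to $s$ are regarded as different vertices of the disc. Now divide each quadrilateral $(a_1,a_2,a_3,a_4)$, using three new points $o,o',o''$, into the four quadrilaterals
\begin{equation}\label{eq:faces}
(a_1,a_2,o',o),\quad (a_3,a_2,o',o),\quad (a_1,a_4,o'',o),\quad (a_3,a_4,o'',o).
\end{equation}
The resulting $40$ quadrilaterals are the \emph{faces} of the wire. The disc has $12$ boundary edges and $74$ interior edges. All these edges are marked.

The \emph{core} is the graph on the points in which two points are adjacent if they lie in a common block. The purpose of the subdivision \eqref{eq:faces} is part (c) of the next lemma.

\begin{Lemma}\label{lem:core}
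\begin{enumerate}
\item[(a)] Each edge of a disc lies in exactly two blocks. A marked pair $sb$ lies only in the pages of its book.
\item[(b)] Any two blocks are joined by a sequence of blocks in which consecutive ones share an edge of a disc.
\item[(c)] The core has $\delta^*\le4$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) A face in \eqref{eq:faces} contains exactly two of the $a_i$, and they are consecutive. Its diagonals are not edges of any disc. At least one end of each wire is a copy book, so $c_3\ne c_3'$, and different edges of a disc are different pairs of points. Hence an interior edge lies in two faces, a boundary edge lies in one face and one page, and no face contains a pair $sb$.

(b) A wire connects its faces with the four pages at its ends. The wired ports of a book connect all its pages. All books are connected by wires, because every two variables of $\E$ occur in a common constraint of $\E^+$, and each new variable is linked to them by constraints.

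(c) Delete first the points $o'$ and $o''$, which have four neighbors each. Then each $o$ has only the neighbors $a_1,\dots,a_4$; delete it. No diagonal of the ten original quadrilaterals lies in a face, so each $m_i$ now has at most four neighbors; delete it. Then delete the points $u,v,w$ of the pages, then the points $b$, and finally $s$.
\end{proof}

A \emph{weighting of order $\rho\ge1$} assigns an invertible $\rho\times\rho$ matrix $M_B(a)$ to each block $B$ and each point $a\in B$, so that
\begin{equation}\label{eq:cancel}
\sum_{B\ni a,a'}M_B(a)M_B(a')^\top=0\qquad\text{for every marked pair }aa'.
\end{equation}
For page $B_i$ of a book put $\omega_i=M_{B_i}(s)M_{B_i}(b)^\top$. The \emph{value} of a port of type $(i,j)$ is $\omega_i\omega_j^{-1}$.

\begin{Lemma}\label{lem:weight}
In any weighting, ports with the same label have the same value, and these values solve $\E^+$. Conversely, if $\E^+$ has a solution of order $1$, there is a weighting of order $1$.
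\end{Lemma}
\begin{proof}
Color the vertices of a disc properly in black and white, with the starting point $s$ black. A block $B$ gives the matrix $M_B(a)M_B(a')^\top$ to an edge with black end $a$ and white end $a'$. Given matrices on the edges, the \emph{product} of a walk is the ordered product of the matrices of its edges, where an edge crossed from white to black contributes the inverse.

With the matrices given by a face, the product around that face telescopes to $I$. With the matrices given by page $i$, the product of a lead telescopes to $\omega_i$. So the product of a port is its value.

By \eqref{eq:cancel} and Lemma \ref{lem:core}(a), the two blocks at an edge give it opposite matrices. For each edge of the disc choose the matrix given by one of its faces. The product around each face is then $\pm I$, and these signs multiply to $(-1)^{74}=1$. Since $\pm I$ is central and the faces form a disc, the product around the boundary is $I$. Passing to the matrices given by the pages changes $12$ signs. Therefore the two ports of a wire have equal values.

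The ports of a copy book have equal values, so the value depends only on the label. In a book of kind (1), $\omega_1$ and $\omega_2$ are positive definite, so $\omega_1\omega_2^{-1}$ has positive eigenvalues. In a book of kind (2) we have $(\omega_1\omega_2^{-1})(\omega_2\omega_3^{-1})=\omega_1\omega_3^{-1}$. In a book of kind (3), equation \eqref{eq:cancel} for $sb$ reads $\omega_1+\dots+\omega_{k+1}=0$. Thus the values solve $\E^+$.

Conversely, take a solution of order $1$. Weight the pages so that the list of the $\omega_i$ is $(x,1)$ in books of kinds (1) and (4), $(z,y,1)$ in kind (2), and $(x_1,\dots,x_k,1)$ in kind (3). In kind (1) this is possible because $x>0$. The ports have the required values, and \eqref{eq:cancel} holds at the pairs $sb$.

In each disc, we let every face give a non-zero number to each of its edges. On a boundary edge this is the negative of the number given by the page. On an interior edge the two faces give opposite numbers. As the two ports have equal values, the products around the $40$ faces multiply to $1$ for every such choice. Take a rooted spanning tree of the faces, with adjacency through interior edges. Working from the leaves, adjust the edge between each face and its parent so that the product around that face is $1$. The product around the root is then $1$ as well. Finally, four non-zero numbers on the edges $aa'$ of a face $B$ with product $1$ in this sense can be written as $M_B(a)M_B(a')$.
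\end{proof}

\subsection{The graph and its Gaussian rank}
Put $N=n+t$, so that $N\ge6t$. Replace each point by a \emph{class} of $t$ vertices. For each block $B$, let $\widehat B$ consist of the classes of its points together with $N-t|B|$ new \emph{private} vertices. Take the union of the complete graphs on the sets $\widehat B$, delete all edges between the two classes of every marked pair, and add a disjoint copy of $K_n$. This is the graph $\G$. It can be constructed in polynomial time.

Let $\G_0$ be obtained from $\G$ by restoring the deleted edges and removing the private vertices. By Lemma \ref{lem:core}(c), the vertices of the classes can be deleted from $\G_0$ with at most $4t+t-1\le n-1$ remaining neighbors each. Private vertices have degree $N-1$. Hence
\begin{equation}\label{eq:deg}
\delta^*(\G_0)\le n-1,\qquad \delta^*(\G)\le N-1,\qquad \kappa^*(\G)\ge n-1 .
\end{equation}

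\begin{Lemma}\label{lem:sound}
Every non-zero $n$-spread $\Omega\in\Z_\G$ is a sum $\sum_B\Omega_B$, where the matrices $\Omega_B\succeq0$ are supported on $\widehat B$ and have a common rank $\rho$ with $1\le\rho\le t$. If such an $\Omega$ exists, there is a weighting of order $\rho$.
\end{Lemma}
\begin{proof}
The private vertices of $B$ have no neighbors outside $\widehat B$. Applying Lemma \ref{lem:basic}(c) once for each block, we get $\Omega=\Omega_0+\sum_B\Omega_B$, where all terms are positive semidefinite, $\Omega_B$ is supported on $\widehat B$, and the rows of $\Omega_0$ at private vertices vanish. All terms are $n$-spread, and $\Omega_0\in\Z_{\G_0}$. By \eqref{eq:deg} and Lemma \ref{lem:basic}(b), $\Omega_0=0$.

Write $\Omega_B=L_BL_B^\top$, where $L_B$ has $N$ rows and $\rho_B$ independent columns. Let $L_B(a)$ consist of the $t$ rows in the class of $a$. If $L_B(a)\xi=0$, then $L_B\xi$ has at most $n$ non-zero entries, so $\xi=0$. Thus $L_B(a)$ has rank $\rho_B\le t$, and so does $L_B(a)L_B(a')^\top$. Since $\Omega\in\Z_\G$, the matrices $L_B(a)$ satisfy \eqref{eq:cancel}. By Lemma \ref{lem:core}(a) and (b), all $\rho_B$ equal one number $\rho$, which is positive as $\Omega\ne0$.

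For each point $a$ choose a $\rho\times t$ matrix $P_a$ such that $P_aL_B(a)$ is invertible for all $B\ni a$; almost every matrix will do. Then $M_B(a)=P_aL_B(a)$ is a weighting.
\end{proof}

\begin{Lemma}\label{lem:complete}
If there is a weighting of order $1$, then $\rb(\G)\ge N$.
\end{Lemma}
\begin{proof}
Let $u_B\in\R^V$ equal $M_B(a)$ on the class of each $a\in B$, equal $1$ on the private vertices of $B$, and vanish elsewhere. By \eqref{eq:cancel}, the non-zero matrix $\Omega=\sum_Bu_Bu_B^\top$ lies in $\Z_\G$. Its range is spanned by the $u_B$. By Proposition \ref{prop:dual} it suffices to show that, for each non-empty set $J$ of blocks, at least $N$ vertices lie in exactly one $\widehat B$ with $B\in J$.

Suppose $J$ contains only faces. One face gives $N$ such vertices. Two faces are different sets of four points, so they give at least $2(N-4t)+2t\ge N$. Three or more give at least $3(N-4t)\ge N$ private vertices.

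Suppose $J$ contains a page. Two pages share at most the points $s$ and $b$. So the pages of $J$ alone give $N$ such vertices if there is one page, and at least $2(N-2t)\ge N$ if there are more. Each face of $J$ covers at most $2t$ of these vertices and adds $N-4t\ge2t$ private ones.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
If $\E$ has a positive solution, Lemmas \ref{lem:matrix}, \ref{lem:weight} and \ref{lem:complete} give $\rb(\G)\ge N$. By \eqref{eq:BD} and \eqref{eq:deg}, $\rb(\G)=\delta^*(\G)+1=N$. If $\E$ has no positive solution, Lemmas \ref{lem:matrix}, \ref{lem:weight} and \ref{lem:sound}, with Proposition \ref{prop:dual}, give $\rb(\G)\le n$. By \eqref{eq:BD} and \eqref{eq:deg}, $\rb(\G)=\kappa^*(\G)+1=n$.
\end{proof}

\section{The proof of Theorem \ref{thm:main}}\label{sec:easy}

By the proof of Proposition \ref{prop:dual}, for $p\ge n$ we have $\rb(\G)>n$ if and only if there are $X\in\R^{p\times n}$ and $L\in\R^{p\times p}$ such that $L\neq0$, $LL^\top\in\Z_\G$, $L^\top X=0$, and all $n\times n$ minors of $X$ are non-zero. For fixed $n$ this is an existential sentence of polynomial length. Together with Theorem \ref{thm:gap} for $t=1$, this proves Theorem \ref{thm:main} for $n\ge5$.

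Adding a vertex adjacent to all others raises the Gaussian rank by exactly one \cite[Proposition 3.3(b)]{BD}. So the cases $n\le3$ reduce to $n=4$, which occupies the rest of this section. From now on \emph{spread} means $4$-spread.

\subsection{Signings of $4$-connected graphs}
Let $H$ be a $4$-connected graph with vertex set $C$. In this subsection matrices are indexed by $C$. An \emph{elementary matrix} on $H$ is the Gram matrix of a general-position orthogonal representation in $\R^{|C|-4}$ that has a non-zero entry at every edge. It is spread, because a non-zero vector is orthogonal to at most $|C|-5$ of the representing vectors.

A \emph{signing} of $H$ gives a sign $+$ or $-$ to each edge. It is \emph{realizable} if it is the sign pattern of an elementary matrix. \emph{Switching} at a vertex reverses the signs of all edges at that vertex, and preserves realizability. By switching we can reverse any subset of two given edges, and any even subset of the edges of a triangle.

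\begin{Lemma}\label{lem:criterion}
Let $M\in\Z_H$ be positive semidefinite of nullity $4$, with a non-zero entry at every edge. Suppose there are vertices $v_1,\dots,v_4$ such that no non-zero vector of $\Null(M)$ vanishes on $\{v_1,\dots,v_4\}$, or on any of the four sets $N[v_j]\cup\{v_{j+1},\dots,v_4\}$. Then the sign pattern of $M$ is realizable.
\end{Lemma}
\begin{proof}
Write $M$ as the Gram matrix of vectors in $\R^{|C|-4}$, and order $C$ with $v_1,\dots,v_4$ last. A linear dependence among the earlier non-neighbors of a vertex $v$ is a null vector of $M$ that vanishes on $N[v]$ and on all later vertices. By hypothesis there is none. Now apply Theorem \ref{thm:LSS}.
\end{proof}

The next two propositions supply realizable signings. Both proofs use the transversality condition known as the strong Arnold property \cite{CdV}; it was applied to signed graphs in \cite{AHLH}. The additional work here is to reach general position.

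\begin{Proposition}\label{prop:extend}
Let $\Omega\in\Z_H$ be non-zero and spread. Every signing of $H$ that agrees with the signs of the non-zero off-diagonal entries of $\Omega$ is realizable.
\end{Proposition}

In particular, by Theorem \ref{thm:LSS}, every $4$-connected graph has a realizable signing.

\begin{proof}
Let $\Gamma$ be the support graph of $\Omega$, with vertex set $C$, and let $K=\Null(\Omega)$. By Lemma \ref{lem:basic}(b), $\Gamma$ has disjoint edges $v_1v_2$ and $v_3v_4$. The graph $H'=H-v_3-v_4$ is $2$-connected, and each of $v_3,v_4$ has at least two $\Gamma$-neighbors in $H'$. Put
\[
K_1=\{z\in K:z_{v_4}=0\},\quad K_2=\{z\in K_1:z_{v_3}=0\},\quad K_3=\{z\in K_2:z_{v_1}=z_{v_2}=0\}.
\]
Any two coordinates at vertices of $H'$ are independent on $K_2$. Let $\mathcal D$ be the set of positive definite matrices in $\Z_H$ with the given signing. It is open and non-empty. For $D\in\mathcal D$ let $Y_2$ be the $D$-orthogonal complement of $K_3$ in $K_2$. It has dimension $2$.

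\emph{Step 1. For some $D\in\mathcal D$, no non-zero vector of $Y_2$ vanishes at two vertices of $H'$.} Suppose otherwise. On an open subset of $\mathcal D$ we can choose a non-zero $z\in Y_2$ smoothly, with constant zero set $A\subsetneq V(H')$ and $|A|\ge2$. Let $K_A$ be the space of vectors of $K_2$ that vanish on $A$, and let $d\ge2$ be its codimension in $K_2$. At a fixed $D$ let $X$ be the $D$-orthogonal complement of $Y_2+K_A$ in $K_2$. Since $z\in Y_2\cap K_A$, we have $\dim X\ge d-1>0$.

Let $x\in X$. Then $x\in K_3$, so $x^\top Dz=0$ remains true as $D$ and $z$ vary. Differentiating in a direction $\Theta\in\Z_H$ gives $x^\top\Theta z=-x^\top D\dot z=0$, because $\dot z\in K_A$. By Lemma \ref{lem:support} applied to $H'$, $x$ is supported on $A\setminus\partial A$. This set is therefore non-empty, so $\partial A$ separates $H'$ and $|\partial A|\ge2$. But all vectors of $X\oplus K_A$ vanish on $\partial A$. Hence $\dim X\le d-2$, a contradiction.

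\emph{Step 2. Construction of a first-order perturbation.} Fix $D$ as in Step 1. The $Y_2$-component of $z\in K_2$ depends only on $z_{v_1},z_{v_2}$. Subtracting from $D$ a quadratic form in these two coordinates, we obtain $\Delta\in D+\Z_\Gamma$ that is positive semidefinite on $K_2$ with kernel $Y_2$.

Choose $z^*\in K_1$ with $z^*_{v_3}=1$. The coordinates at the $\Gamma$-neighbors $i$ of $v_3$ span the dual of $Y_2$. So, adding multiples of the forms $z_{v_3}z_i$ to $\Delta$, we can arrange that $\Delta(z^*,Y_2)=0$. After changing $z^*$ by a vector of $K_2$ we then have $\Delta(z^*,K_2)=0$. Adding a multiple of $z_{v_3}^2$ gives $\Delta(z^*,z^*)=0$. Now $\Delta$ is positive semidefinite on $K_1$ with kernel $Y_1=Y_2\oplus\R z^*$.

The $\Gamma$-neighbors of $v_4$ include $v_3$ and two vertices of $H'$, so their coordinates span the dual of $Y_1$. Repeating the last paragraph at $v_4$, we obtain $\Delta\in D+\Z_\Gamma$ that is positive semidefinite on $K$ with a kernel $Y$ of dimension $4$, where $Y\cap K_1=Y_1$.

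Every quadratic form on $Y$ is the restriction of an element of $\Z_\Gamma$. Indeed, we can match it on $Y_2$ by a form in $z_{v_1},z_{v_2}$. On $Y_1$ the remainder is $z_{v_3}$ times a linear function, which we match using $v_3$ and its $\Gamma$-neighbors. On $Y$ the new remainder is $z_{v_4}$ times a linear function, which we match in the same way. Also, no non-zero vector of $Y$ vanishes on any of the five sets in Lemma \ref{lem:criterion}, since each contains $v_3$, $v_4$ and two vertices of $H'$.

\emph{Step 3. Correction.} Consider $M=\Omega+\varepsilon(\Delta+\Theta)$ for small $\varepsilon>0$ and small $\Theta\in\Z_\Gamma$. It is positive definite on $K^\perp$, and its Schur complement on $K$, divided by $\varepsilon$, is $(\Delta+\Theta)|_K+O(\varepsilon)$. This form is positive definite on a fixed complement of $Y$ in $K$. Let $\Phi(\varepsilon,\Theta)$ be its Schur complement on $Y$. The map $\Phi$ extends smoothly to a neighborhood of $(0,0)$, and $\Phi(0,\Theta)=\Theta|_Y+O(\|\Theta\|^2)$.

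By Step 2 and the implicit function theorem, there is $\Theta(\varepsilon)\to0$ with $\Phi(\varepsilon,\Theta(\varepsilon))=0$. Then $M$ is positive semidefinite of nullity $4$, and $\Null(M)\to Y$. For small $\varepsilon$ it has the signs of $\Omega$ on the edges of $\Gamma$, and it equals $\varepsilon D$ on the other edges of $H$. Lemma \ref{lem:criterion} completes the proof.
\end{proof}

\begin{Proposition}\label{prop:large}
Suppose $|C|\ge N_0$. Given edge-disjoint triangles of $H$ and a sign for each, there is a realizable signing in which the product of the signs on each triangle is the given one.
\end{Proposition}
\begin{proof}
By Theorem \ref{thm:OOT}, $H$ contains a subdivision $F$ of $F_4$ or $F_5$. Add the remaining vertices of $H$ to $F$ as isolated vertices. Since $F$ has no triangle, it suffices to find a signing of $F$ all of whose extensions to $H$ are realizable.

For a matrix with null space $K$, let $w_a\in K^*$ denote the coordinate at $a$. Lemma \ref{lem:model} in Appendix A gives a positive semidefinite matrix $M_0$ of nullity $4$ with support graph $F$, and vertices $v_1,\dots,v_4$ of degree $3$ in $F$, such that:
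\begin{enumerate}
\item[(i)] $w_{v_1},\dots,w_{v_4}$ are independent;
\item[(ii)] $w_{v_j},w_a,w_b$ are independent for any two $F$-neighbors $a,b$ of $v_j$;
\item[(iii)] the coordinates at $v_j$ and its $F$-neighbors span a hyperplane $\Pi_j$ of $K^*$, and these four hyperplanes are distinct.
\end{enumerate}
We use the following remark twice. Suppose (ii) holds at $v_j$, and the coordinates at $v_j$ and its $F$-neighbors span a hyperplane $\Pi$. Let $Q$ be a symmetric bilinear form on $K^*$ with $Q(w_a,w_a)=Q(w_{v_j},w_a)=0$ for these four vertices $a$. Then $Q$ vanishes on $\Pi$. Indeed, $Q$ descends to a form on the plane $\Pi/\R w_{v_j}$ that has three distinct isotropic lines.

In particular, if $Q(w_a,w_b)=0$ whenever $a=b$ or $ab\in E(F)$, then $Q$ vanishes on four distinct hyperplanes, and so $Q=0$. By duality, restriction maps $\Z_F$ onto the quadratic forms on $\Null(M_0)$. It follows that the matrices $M\in\Z_H$ of nullity $4$ near $M_0$ form a smooth manifold $\M$, with tangent space
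\[
T_M\M=\{\Theta\in\Z_H:\ \Theta\text{ vanishes as a form on }\Null(M)\}.
\]
These matrices are positive semidefinite and satisfy (i) and (ii). It also follows that the map $\M\to\R^{E(H)\setminus E(F)}$ which reads off entries is a submersion at $M_0$. So every extension of the signing given by $M_0$ occurs on a non-empty open subset of $\M$. By Lemma \ref{lem:criterion} it remains to show, for each $v=v_j$, that on a dense open subset of $\M$ no non-zero null vector vanishes on $N_H[v]$.

Suppose otherwise. On an open subset of $\M$ choose such a null vector $z$ smoothly, with constant zero set $A\supseteq N_H[v]$. Fix $M$ in this subset and put $K=\Null(M)$. By (ii), the $w_a$ with $a\in A$ span the hyperplane $\Pi$ of functions vanishing at $z$. Hence the vectors $y\in\Range(M)$ supported on $A$ form a space of dimension $|A|-3$.

Write such a vector as $y=Mx$. Differentiating $Mz=0$ along $\Theta\in T_M\M$ gives $x^\top\Theta z=-y^\top\dot z=0$. So the function $\Theta\mapsto x^\top\Theta z$ on $\Z_H$ depends only on the restriction of $\Theta$ to $K$. This means that for some symmetric form $Q$ on $K^*$,
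\[
x_az_b+x_bz_a=Q(w_a,w_b)\qquad\text{whenever }a=b\text{ or }ab\in E(H).
\]
The left side is zero for $a,b\in A$. By the remark, $Q$ vanishes on $\Pi$, so $Q(w_a,w_b)=z'_az_b+z'_bz_a$ for some $z'\in K$. By Lemma \ref{lem:support}, $x-z'$ is supported on $A\setminus\partial A$. As $y=M(x-z')$, we conclude that $|A|-3\le|A|-|\partial A|$. Thus $|\partial A|\le3$. But $\partial A$ separates $v$ from $C\setminus A\ne\emptyset$, contrary to $4$-connectivity.
\end{proof}

\subsection{Gluing along three vertices}
A family $\C$ of subsets of $V$ is \emph{separable} if it has exactly one member, or if it can be divided into two separable families whose unions share at most three vertices. Given signed graphs $H_C$ on the sets $C\in\C$, a pair of vertices is \emph{balanced} if it is a positive edge of one $H_C$ and a negative edge of another.

\begin{Proposition}\label{prop:glue}
Let $\C$ be separable. For each $C\in\C$ let $H_C$ be a $4$-connected graph on $C$ with a realizable signing. Suppose every edge of every $H_C$ is either an edge of $\G$ or balanced. Then $\rb(\G)\ge5$.
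\end{Proposition}

It is easy to make the balanced entries cancel, by the following \emph{scaling}. If $|S|\le3$, we can multiply the off-diagonal entries of a matrix $\Omega$ inside $S$ by arbitrary positive factors by passing to $D\Omega D$, for a positive diagonal matrix $D$. If the factors are near $1$, we can take $D$ near $I$. The difficulty is to keep the sum spread, and for this we prove a stronger statement by induction.

We define \emph{cells}, each point of which has an associated matrix. The set of elementary matrices with a given realizable signing of a graph on $C$ is a cell on $C$. Next let $\Sc_1,\Sc_2$ be cells on $V_1,V_2$, where $S=V_1\cap V_2$ has at most three elements. To a point of $\Sc_1\times\Sc_2$ with matrices $\Omega_1,\Omega_2$ we associate $\Omega=\Omega_1+\Omega_2$. The points at which the off-diagonal entries of $\Omega$ have prescribed signs in $\{+,-,0\}$ form a cell $\Sc$ on $V_1\cup V_2$, if there are any. Cells are semialgebraic and invariant under scaling.

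In such a cell, call a pair $ab$ \emph{tied} if $(\Omega_1)_{ab}=-(\Omega_2)_{ab}\ne0$. Tied pairs lie in $S$, and a small move in $\Sc_1\times\Sc_2$ stays in $\Sc$ provided they remain tied. Hence any small move in one factor can be compensated by a small scaling of the other. In other words, the projections $\Sc\to\Sc_i$ are open maps.

A \emph{probe} for a cell is one of the following vector-valued functions on it:
\begin{itemize}
\item a \emph{vertex probe} $e_a$, with $a\in V$, which has cost $1$;
\item a \emph{triangle probe}, which has cost $2$:
\[
q=\frac{k_a}{\Omega_{bc}}\,e_a+\frac{k_b}{\Omega_{ca}}\,e_b+\frac{k_c}{\Omega_{ab}}\,e_c ,
\]
where $T=\{a,b,c\}$ is a triple with $\Omega_{ab}\Omega_{bc}\Omega_{ca}<0$ and $k_a,k_b,k_c$ are non-zero constants.
\end{itemize}
When $\Omega$ is replaced by $D\Omega D$ with $D$ diagonal and invertible, a probe $q$ is replaced by a non-zero multiple of $Dq$.

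A \emph{test} is a set of probes of total cost at most $4$ in which two triangles share at most one vertex. The probes of a test are linearly independent. The test \emph{fails} at a point if they are dependent modulo $\Range(\Omega)$. If no test made of vertex probes fails, then $\Omega$ is spread. Counting non-zero entries also gives:

\medskip
\noindent$(\ast)$ \emph{If $\Omega$ is spread and a non-trivial combination $y$ of the probes of a test lies in $\Range(\Omega)$, then the test consists of two triangles, or of a triangle and two vertices outside it. All coefficients are non-zero, and the support of $y$ is the union of the supports of the probes.}

\begin{Lemma}\label{lem:test}
For every cell and every test, there is a dense open subset of the cell on which the test does not fail.
\end{Lemma}
\begin{proof}
For cells of elementary matrices this is Lemma \ref{lem:base} in Appendix B. Let $\Sc\subseteq\Sc_1\times\Sc_2$ be as above, and assume the lemma for $\Sc_1$ and $\Sc_2$. Put $R_i=\Range(\Omega_i)$. Suppose a test fails throughout a non-empty open set $\U\subseteq\Sc$. Since the projections are open, we may shrink $\U$ so that any finitely many given tests for $\Sc_1$ and $\Sc_2$ never fail on it.

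\emph{Case 1. On each triangle of the test, one of $\Omega_1,\Omega_2$ vanishes at all three pairs.} Each triangle probe is then a probe for one of the cells $\Sc_i$; put it in a set $P_i$. Put the vertex probes outside $V_2$ in $P_1$, and those in $V_2\setminus S$ in $P_2$. We shrink $\U$ so that no test for $\Sc_i$ made from $P_i$ and vertices of $S$ fails.

At each point of $\U$ there is a non-trivial relation $f_0+f_1+f_2=y_1+y_2$. Here $f_0$ is a combination of the vertex probes of the test in $S$, and for $i=1,2$ we have $f_i\in\operatorname{span}P_i$ and $y_i\in R_i$. Comparing supports shows that $h_i=f_i-y_i$ is supported on $S$. If $P_2$ has cost at most $1$, then $P_2$ and the vertices of $S$ form a test for $\Sc_2$, so $f_2=h_2=0$. Then $f_0+f_1\in R_1$, which is impossible. The same applies to $P_1$. So both $P_i$ have cost $2$, the term $f_0$ is absent, and $h_1=-h_2\ne0$.

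Let $L_i$ be the space of vectors of $\operatorname{span}P_i+R_i$ that are supported on $S$. Since $P_i$ with any two vertices of $S$ is a test, a non-zero vector of $L_i$ has three non-zero entries. Hence $|S|=3$, and throughout $\U$ the spaces $L_1$ and $L_2$ are the same line, spanned by a vector with support $S$. Scaling $\Omega_2$ by $D$ replaces $L_2$ by $DL_2$.

Write $S=\{a,b,c\}$. If some pair, say $ab$, is not tied, scale $\Omega_2$ by the factors $\tau,\tau,1/\tau$ at $a,b,c$, with $\tau\neq1$ close to $1$. We stay in $\U$, and $L_2$ moves while $L_1$ does not. This is a contradiction.

So all three pairs are tied. The product of the three entries is then negative for one of the two matrices, say $\Omega_1$. Fix a point of $\U$, and choose a triangle probe $q$ for $\Sc_1$ on $S$ that spans $L_1$ at this point. A triangle of $P_1$ contains no tied pair, so $P_1\cup\{q\}$ is a test for $\Sc_1$. By induction, an arbitrarily small move in $\Sc_1$ makes $q\notin L_1$. Compensate by scaling $\Omega_2$ by some $D$. The new $\Omega_1$ agrees with $D\Omega_1D$ at the three pairs of $S$, so the new $q$ spans $DL_2$, which is the new $L_2$. Again $L_1\ne L_2$ at a point of $\U$, a contradiction.

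\emph{Case 2. On some triangle $T$ of the test, neither $\Omega_1$ nor $\Omega_2$ vanishes at all three pairs.} Tests made of vertex probes fall under Case 1. So we may assume that $\Omega,\Omega_1,\Omega_2$ are spread on $\U$. Each triangle of the test lies in $V_1$ or in $V_2$, and $T$ has at least two vertices in $S$.

Let $y=y_1+y_2$ be as in $(\ast)$, with $y_i\in R_i$. If both $y_i$ were non-zero, $y$ would have at least two non-zero entries in each of $V_1\setminus S$ and $V_2\setminus S$. The triangle $T$ accounts for at most one of these four. Neither two vertices nor a triangle within one $V_i$ can account for the rest. So $y$ lies in $R_1$ or in $R_2$. After shrinking $\U$ and renumbering, the probes are dependent modulo $R_1$ throughout $\U$. By $(\ast)$ they are all supported on $V_1$.

Write $T=\{a,b,c\}$ with $(\Omega_2)_{ab}\neq0$. The pair $ab$ lies in $S$ and is not tied. Scale $\Omega_2$ slightly so that, among the pairs of $S$, only its entry at $ab$ changes. The probe on $T$ changes by a non-zero multiple of $e_c$, while $R_1$ and the other probes do not change. Subtracting the two dependences gives $e_c+f\in R_1$, where $f$ is a combination of the other probes. This vector has at most four non-zero entries, so $f=-e_c$. That is impossible, since the other probes are one triangle or two vertices outside $T$.
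\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:glue}]
Call a sign $+$ or $-$ \emph{available} at a pair if the pair has this sign in some $H_C$. Call $0$ available if the pair is balanced or is an edge of no $H_C$. We claim that every choice of available signs is the off-diagonal sign pattern of a cell built from the signed graphs $H_C$.

This is clear for one graph. Otherwise divide $\C$ into its two parts. At a pair that occurs as an edge in at most one part, pass the chosen sign to that part and $0$ to the other. The pairs that occur in both parts lie in a set of at most three vertices. If $0$ is chosen at such a pair, give the two parts opposite non-zero available signs, which is possible as the pair is balanced. If a non-zero sign is chosen, give it to a part where it is available, and give any available non-zero sign to the other. Apply induction to both parts, and scale the second matrix so that at each common pair the entries cancel or the desired one dominates. This proves the claim.

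Now choose $0$ at every non-edge of $\G$. The matrices of the resulting cell are non-zero and lie in $\Z_\G$. By Lemma \ref{lem:test} one of them is spread, and Proposition \ref{prop:dual} applies.
\end{proof}

\subsection{The algorithm}
We maintain a family $\C$ of subsets of $V$, called \emph{members}, starting from $\C=\{V\}$. For $C\in\C$ let $H_C$ be the graph on $C$ whose edges are the edges of $\G$ inside $C$ and the pairs of $C$ that also lie in another member. A \emph{virtual pair} is a non-edge of $\G$ that lies in at least two members. When all $H_C$ are $4$-connected, a set of virtual pairs is \emph{satisfiable} if some realizable signings of the $H_C$ balance all its pairs. The empty set is satisfiable.

We repeatedly perform the first of the following steps that applies.
\begin{enumerate}
\item[(A1)] If $\C$ is empty, stop and report $\rb(\G)\le4$.
\item[(A2)] If a member has at most four vertices, discard it.
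\item[(A3)] If some $H_C$ is not $4$-connected, replace $C$ by proper subsets $C_1,C_2$ such that $C_1\cup C_2=C$, $|C_1\cap C_2|=3$, and no edge of $H_C$ joins $C_1\setminus C_2$ to $C_2\setminus C_1$.
\item[(A4)] If the set of all virtual pairs is satisfiable, stop and report $\rb(\G)\ge5$.
\item[(A5)] Find an inclusion-minimal unsatisfiable set of virtual pairs, and discard every member that contains one of its pairs.
\end{enumerate}
In (A3) a smaller separator can be enlarged to three vertices, because $|C|\ge5$. That step writes $|C|-3$ as a sum of two positive integers $|C_i|-3$. So it is performed fewer than $p$ times, and the algorithm stops after $O(p)$ steps.

\begin{Lemma}\label{lem:correct}
The algorithm reports the correct answer.
\end{Lemma}
\begin{proof}
The family $\C$ is separable as long as it is non-empty. So the answer in (A4) is correct by Proposition \ref{prop:glue}. For (A1), let $\Omega\in\Z_\G$ be spread. We show that at every stage $\Omega=\sum_{C\in\C}\Omega_C$, with $\Omega_C\succeq0$ supported on $C$. If $\C$ becomes empty, this gives $\Omega=0$, as required by Proposition \ref{prop:dual}.

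In any such sum $\Omega_C$ is spread. It also lies in $\Z_{H_C}$, because it agrees with $\Omega$ at every pair that lies only in $C$. In (A2) we therefore have $\Omega_C=0$, and in (A3) we can apply Lemma \ref{lem:basic}(c).

In (A5) let $W$ be the minimal unsatisfiable set, and call $C$ \emph{active} if $\Omega_C\ne0$. Suppose that a pair of $W$ lies in an active member. The pairs of $W$ that lie in no active member then form a proper subset of $W$, so some realizable signings of the inactive members balance them. On the active members use the signs of the non-zero entries of $\Omega_C$. By Proposition \ref{prop:extend}, the signs at their zero entries can be chosen freely.

Let $ab\in W$ lie in an active member. We have $\sum_C(\Omega_C)_{ab}=0$. If some term is non-zero, $ab$ is already balanced. Otherwise its sign in an active member is free, and we take it opposite to its sign in some other member. Thus $W$ is satisfiable, a contradiction. So (A5) discards only inactive members.
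\end{proof}

A minimal unsatisfiable set can be found by removing pairs one at a time and testing satisfiability. The next lemma therefore completes the proof of Theorem \ref{thm:main}.

\begin{Lemma}\label{lem:sat}
Whenever the algorithm reaches {\rm(A4)}, the satisfiability of any set $W$ of virtual pairs can be decided in polynomial time.
\end{Lemma}
\begin{proof}
Alongside $\C$ we maintain a forest whose nodes are the members and the discarded sets. Adjacent nodes share exactly three vertices, and within each tree the nodes containing a given vertex form a subtree. Initially $V$ is the only node. When (A3) splits $C$, we first cut, one at a time, the forest edges $CC'$ for which $C\cap C'$ is not a triangle of $H_C$. We then replace $C$ by two adjacent nodes $C_1,C_2$. Each remaining intersection $C\cap C'$ is a triangle, so it lies in $C_1$ or $C_2$, and we attach $C'$ there. This preserves the two properties.

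At a cut, one of the three pairs of $C\cap C'$ lies in no member other than $C$. So at most two pairs lie in members on both sides of the cut. This remains true for the descendants of the two sides, since later steps only replace members by subsets or discard them.

Call a virtual pair \emph{crossing} if it lies in members of two different trees. Call a node \emph{large} if it has at least $N_0$ vertices. Let $W'$ consist of the pairs of $W$ that are not crossing and lie in no large member. We claim that if $W'$ is satisfiable, then so is $W$. Start with signings that balance $W'$. Note that switching a group of members simultaneously at a vertex preserves every balance within the group.

Treat the large members $B$ one at a time. The \emph{branches} at $B$ are the components of its tree after $B$ is removed. Assign each non-crossing pair of $W$ in $B$ to one other member containing it, and hence to a branch. We want the pair to have opposite signs in that member and in $B$. The pairs assigned to one branch lie among the three vertices where that branch meets $B$. If there are at most two of them, switching the branch achieves our aim for any signing of $H_B$. If there are three, it does so provided that the product of their signs in $H_B$ has a particular value. The triangles arising in this way are edge-disjoint, so Proposition \ref{prop:large} supplies a suitable signing of $H_B$. A non-crossing pair of this tree that is not contained in $B$ lies in a single branch, so it stays balanced if it was.

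Now all non-crossing pairs of $W$ are balanced. Regard the members of each tree as a group, and merge the groups by undoing the cuts in reverse order. At each merger at most two pairs lie in members of both groups, and we balance them by switching one group. This proves the claim.

By the claim, a minimal unsatisfiable set has no pair in a large member. So large members are never discarded, and every large node is a member. Delete the large nodes from the forest. All remaining nodes have fewer than $N_0$ vertices. For each pair of $W'$, the members containing it lie in one of the remaining trees, and the nodes of that tree containing it form a subtree.

We decide the satisfiability of $W'$ by dynamic programming on each tree, considering the pairs of $W'$ that lie in its members. The realizable signings of the $4$-connected graphs with fewer than $N_0$ vertices form a fixed finite table. Root the tree. A \emph{state} at a node $C$ lists, for each relevant pair in $C$, the set of signs it receives from the members at or below $C$. We compute the states that can be attained by realizable signings which balance all relevant pairs lying only strictly below $C$. The number of states is bounded by a constant, and the children of a node can be incorporated one at a time. At the root we check for a state in which every pair has both signs.
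\end{proof}

\section{Some applications of Theorems \ref{thm:main} and \ref{thm:gap}}\label{sec:app}

\subsection{Limits on efficiently computable bounds}
By (R2), $\delta^*(\G)+1$ approximates $\rb(\G)$ within a constant factor. Some such factor is unavoidable.

\begin{Corollary}
Let $c<6/5$ and $d$ be constants. Unless $\mathrm P=\ER$, no graph parameter $\mu$ computable in polynomial time satisfies $\rb(\G)\le\mu(\G)\le c\,\rb(\G)+d$ for all $\G$.
\end{Corollary}
\begin{proof}
Choose $t$ with $5ct+d<6t$. Then $\mu$ distinguishes the two cases of Theorem \ref{thm:gap} for $n=5t$.
\end{proof}

\begin{Corollary}
The Gaussian rank can be computed in polynomial time for graphs with $\delta^*(\G)\le4$. Computing it is $\ER$-hard for graphs with $\delta^*(\G)\le5$.
\end{Corollary}
\begin{proof}
In the first case $\rb(\G)\le5$ by \eqref{eq:BD}, so the tests for $n\le4$ determine it. The second statement is Theorem \ref{thm:gap} with $n=5$ and $t=1$.
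\end{proof}

\subsection{Graphs of Gaussian rank at least five}
Proposition \ref{prop:glue} and Lemma \ref{lem:correct} give the following characterization.

\begin{Corollary}\label{cor:structure}
We have $\rb(\G)\ge5$ if and only if there are $4$-connected graphs with realizable signings, whose vertex sets form a separable family of subsets of $V$, such that each of their edges is an edge of $\G$ or is balanced.
\end{Corollary}

With a single graph, this is the lower bound in \eqref{eq:BD}. The next example shows the role of the signs.

\begin{Example}
Glue two copies of $K_5$ along a triangle, and delete either two or all three edges of that triangle. Both resulting graphs have $\kappa^*=3$ and $\delta^*=4$. Two deleted edges can be balanced by switching, so the first graph has Gaussian rank $5$. An elementary matrix on $K_5$ has rank one, so the product of its signs on any triangle is positive. Hence three deleted edges cannot all be balanced, and the algorithm discards both copies of $K_5$. The second graph has Gaussian rank $4$.
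\end{Example}

\subsection{Rational observations}
The Gaussian rank cannot in general be found by examining rational data.

\begin{Corollary}
For every $n\ge5$ there is a graph $\G$ with $\rb(\G)=n+1$ whose MLE exists for all $n$ generic observations with rational entries.
\end{Corollary}
\begin{proof}
Apply the construction of Section \ref{sec:hard}, with $t=1$, to the system $ee=e$, $e+e=y$, $xx=y$. Its only positive solution has $x=\sqrt2$. Thus $\rb(\G)=n+1$.

Suppose the MLE fails for a generic rational $X$. Then $\Omega X=0$ for a non-zero $n$-spread $\Omega\in\Z_\G$. By Lemma \ref{lem:sound}, $\Omega=\sum_B\lambda_Bu_Bu_B^\top$, where $\lambda_B>0$ and $u_B\neq0$ is supported on $\widehat B$. As $u_B^\top X=0$ and $|\widehat B|=n+1$, the vector $u_B$ is determined up to scale and has no zero entry on $\widehat B$. We may take it to be rational. By Lemma \ref{lem:core}(a) and (b), the cancellations force all ratios $\lambda_B/\lambda_{B'}$ to be rational. So all port values of the weighting $M_B(a)=\sqrt{\lambda_B}\,u_B(a)$ are rational. By Lemma \ref{lem:weight} one of them is $\sqrt2$, a contradiction.
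\end{proof}

\appendix
\section*{Appendix A}
\refstepcounter{section}

\begin{Lemma}\label{lem:model}
Let $F$ be a subdivision of $F_4$ or $F_5$, together with any number of isolated vertices. There is a positive semidefinite matrix of nullity $4$ with support graph $F$ for which the vertices $v_j=y_j$, $1\le j\le 4$, satisfy conditions {\rm(i)--(iii)} in the proof of Proposition \ref{prop:large}.
\end{Lemma}
\begin{proof}
First let $F=F_m$, and write a vector as $(x,y)\in\R^m\times\R^m$. For $m=4$ let $P$ be the cyclic shift matrix with one entry negated, so that $P^4=-I$, and put $A=I+P-P^\top$. Then $A^\top A=3I$, and we take the form
\[
\|y-Ax\|^2=\|y\|^2-2y^\top Ax+3\|x\|^2 .
\]
For $m=5$ let $P$ be the cyclic shift matrix and put $A=-2I+2P-P^\top$. Then $A^\top A=11I-2J$, where $J$ is the all-ones matrix, and we take the form
\[
\|y-Ax\|^2+2(x_1+\dots+x_5)^2=\|y\|^2-2y^\top Ax+11\|x\|^2 .
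\]
Both forms are positive semidefinite of nullity $4$ and have support graph $F_m$.

On the null space any four of the coordinates $x_i$ are independent. So are any four of the $y_i$, because $A$ is invertible and, for $m=5$, preserves the hyperplane $\sum x_i=0$. Each $y_i$ is a combination of $x_{i-1},x_i,x_{i+1}$ with non-zero coefficients. This gives (i)--(iii).

To subdivide an edge $ab$ by a new vertex $c$, add $(z_c-z_a+M_{ab}z_b)^2$ to the current form $M$. This cancels the entry at $ab$, creates non-zero entries at $ac$ and $bc$, and keeps the nullity. On the null space $w_c=w_a-M_{ab}w_b$, so each of the pairs $w_a,w_c$ and $w_c,w_b$ spans the same plane as $w_a,w_b$. Thus (i)--(iii) persist. Finally, add $z_a^2$ for each isolated vertex $a$.
\end{proof}

\section*{Appendix B}
\refstepcounter{section}

\begin{Lemma}\label{lem:base}
In a cell of elementary matrices, no test fails on a non-empty open set.
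\end{Lemma}
\begin{proof}
Let $H$ be the underlying $4$-connected graph, with vertex set $C$. Suppose a test fails on a neighborhood of the Gram matrix $\Omega$ of vectors $g_i\in\R^{|C|-4}$. The vectors of $\Range(\Omega)$ are those of the form $y=(\langle\xi,g_i\rangle)_{i\in C}$. By $(\ast)$ the test contains a triangle $T=\{a,b,c\}$, and all its probes are supported on $C$. A positive semidefinite matrix of rank one has no triangle with negative product, so $|C|\ge6$.

\emph{Case 1. The other probes are supported outside $T$.} Let $A\subseteq C$ be a set of six vertices containing all the supports. The vectors $g_i$ with $i\notin A$ have a plane $\Pi$ as orthogonal complement. For $i\in A$ write $g_i=h_i+x_i$, with $x_i\in\Pi$ and $h_i\perp\Pi$, and put $\eta_{ij}=\langle h_i,h_j\rangle$. Since the test fails, the three entries of the probe on $T$ are $\langle\xi,x_a\rangle,\langle\xi,x_b\rangle,\langle\xi,x_c\rangle$ for some $\xi\in\Pi$. The linear relation among three vectors in a plane now gives
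\begin{equation}\label{eq:poles}
\frac{k_a\det(x_b,x_c)}{\eta_{bc}+\langle x_b,x_c\rangle}
+\frac{k_b\det(x_c,x_a)}{\eta_{ca}+\langle x_c,x_a\rangle}
+\frac{k_c\det(x_a,x_b)}{\eta_{ab}+\langle x_a,x_b\rangle}=0 .
\end{equation}

Change $x_a,x_b,x_c$ slightly and arbitrarily within $\Pi$. Inner products with vertices outside $A$ do not change, and $T$ is a triangle of $H$. Then, for each of the three vertices of $A\setminus T$ in turn, project its vector onto the orthogonal complement of the vectors of its non-neighbors. There are at most $|C|-5$ of these, so they are independent and the change is small. We obtain a nearby point of the cell with the same $\Pi,h_a,h_b,h_c$. Hence \eqref{eq:poles} is an identity of rational functions of $x_a,x_b,x_c$. This is false: there are points at which only the first denominator vanishes and the first numerator does not.

\emph{Case 2. The other probe is a triangle $T'=\{c,d,f\}$, with constants $k'_c,k'_d,k'_f$.} Let $A=T\cup T'$, and let $\nu$ be a unit vector orthogonal to all $g_i$ with $i\notin A$. By general position $\langle\nu,g_i\rangle\ne0$ for $i\in A$. Multiplying these five vectors by non-zero constants affects neither the signs of triangle products nor the failure of the test. So we may assume that $g_i=h_i+\nu$ with $h_i\perp\nu$. Again put $\eta_{ij}=\langle h_i,h_j\rangle$.

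For $\lambda,\mu$ near $1$, replace the coefficients of $\nu$ at $a,b,c,d,f$ by
\[
y=(\lambda,\lambda,\mu,\lambda^{-1},\lambda^{-1}).
\]
Every non-edge inside $A$ joins $\{a,b\}$ to $\{d,f\}$, so we stay in the cell. Up to scale, $y$ is the only vector of the range supported on $A$. Therefore $y=\alpha q+\beta q'$, where $q,q'$ are the two probes.

The coordinates at $a$ and $b$ give $k_a(\eta_{ac}+\lambda\mu)=k_b(\eta_{bc}+\lambda\mu)$ for all $\lambda,\mu$ near $1$. So $k_a=k_b$ and $\Omega_{ac}=\Omega_{bc}$. Since the product on $T$ is negative, $\Omega_{ab}<0$, that is, $\eta_{ab}<-1$. In the same way $\eta_{df}<-1$.

The coordinates at $a$ and $d$ give $\alpha=\lambda(\eta_{bc}+\lambda\mu)/k_a$ and $\beta=(\eta_{cf}+\mu/\lambda)/(\lambda k'_d)$. Substitute these into the coordinate at $c$, and compare the coefficients of $\mu$:
\[
1=\frac{k_c}{k_a}\cdot\frac{\lambda^2}{\eta_{ab}+\lambda^2}+\frac{k'_c}{k'_d}\cdot\frac{1}{\eta_{df}\lambda^2+1}.
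\]
As functions of $\lambda^2$, the first term has a pole at $-\eta_{ab}>1$, and the only pole of the second is at $-1/\eta_{df}<1$. So this identity is impossible.
\end{proof}

\end{document}
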